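\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Sing}{\mathrm{Sing}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Shift-Invariant Attention Layer Can Copy,\\ but Only with Polynomially Many Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
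\citet{wen2026} motivate 2D-RoPE by the failure of a single shift-invariant attention head to copy very short binary strings. We ask how far this failure extends to a layer with many heads. We keep their setting: softmax attention, a linear readout, scores that are arbitrary functions of the offset and the two tokens, and exact real arithmetic. We prove that copying all strings of length at most $N$ requires $\Omega(N^{1/4}/\sqrt{\log N})$ heads, and that $O(\sqrt N)$ heads suffice. The exact exponent remains open. If the attention is followed by a ReLU MLP with one hidden layer, the number of heads or of hidden units must still be $\Omega(N^{1/17}/\log N)$. Both lower bounds also hold for one-layer 2D-RoPE when the text has one symbol per line. In contrast, two shift-invariant heads handle every length if the copy is written in a second alphabet. Our main tool is a theorem stating that two low-dimensional spaces of finitely supported sequences can nearly cancel at only a few relative shifts. We also correct the single-head threshold of \citet{wen2026}: one head always fails by length six, but it succeeds up to length five when the delimiter has at least three tokens.
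\end{abstract}

\section{Introduction}

A model that copies a string $s$ sees the context
\[
\Str(s,i)=(\tA_1,\dots,\tA_a,\ s_1,\dots,s_n,\ \tB_1,\dots,\tB_b,\ s_1,\dots,s_{i-1})
\]
and must predict $s_i$. The required bit lies at an offset that depends on $n$, while a shift-invariant encoding such as RoPE~\citep{su2024} scores a position only by its offset and the tokens involved. On this basis, \citet[Theorem 3.1]{wen2026} argue that one shift-invariant layer cannot copy. Their result allows arbitrary score functions and real weights of any size, but the layer has a single head. Would a few more heads be enough?

There is a real reason to suspect so, because the context already contains $s_1,\dots,s_{i-1}$. Read the source as the digits of one real number and the partial copy as the digits of another. The leading digit of their difference is $s_i$. A model could therefore recover $s_i$ by subtraction, without ever attending to its position. We show that two heads implement this idea at every length, provided that the copy is written in its own alphabet $\{0',1'\}$.

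\paragraph{Why Verbatim Copying Is Harder.}
With a single alphabet, a head cannot tell whether a bit at a given offset belongs to the source or to the copy. The weights that subtract the copy also fall on unrelated source bits near the delimiter. We prove that this difficulty has a polynomial cost. Let $H^*(N)$ be the least number of heads with which one shift-invariant softmax layer, with a linear readout and exact real arithmetic, copies all binary strings of length at most $N$. Then
\[
c\,\frac{N^{1/4}}{\sqrt{\log N}}\ \le\ H^*(N)\ \le\ 40\lceil\sqrt N\rceil .
\]
To our knowledge, this is the first polynomial lower bound for one-layer copying that restricts neither the precision nor the size of the weights. The two exponents do not match.

\paragraph{Our Method: Counting the Shifts That Allow Cancellation.}
A readout applies one sequence of weights to the source and another to the copy. Each sequence comes from a space whose dimension is proportional to the number of heads. As copying proceeds, one space slides along the other. We show that the two spaces can cancel to high accuracy at only a few shifts. At all other shifts, irrelevant bits hide the low-order digits of the attention output. Only a limited precision is then usable, and a pigeonhole argument applies.

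\begin{itemize}
\item We give three constructions based on cancellation: one head for lengths up to five when $b\ge3$, $O(\sqrt N)$ heads for lengths up to $N$, and two heads for all lengths with a second alphabet (Section~\ref{sec:upper}).
\item We prove the polynomial lower bound on heads, together with the theorem on shifted subspaces behind it (Sections~\ref{sec:main} and~\ref{sec:shift}).
\item We extend the bound, with a smaller exponent, to a layer followed by a one-hidden-layer ReLU MLP. We also show that one-layer 2D-RoPE obeys the same bounds on text with one symbol per line (Section~\ref{sec:ext}).
\end{itemize}

\section{Related Works}

\paragraph{Copying with Transformers.}
\citet{jelassi2024} copy with two layers by matching $n$-grams, which assumes that they do not repeat. \citet{guo2026} allow arbitrary repetition by using two layers with rotated values. They also prove a finite-precision impossibility result for eventually constant attention biases. Our bounds concern one layer, but cover every shift-invariant score function and do not rely on rounding.

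\paragraph{Lower Bounds at Finite Precision.}
\citet{sanford2024} use one-way communication to show that the product of heads, dimension and precision must be linear in the input length for the induction heads task. For copying, the natural communication problem is augmented indexing~\citep{miltersen1998}, in which the receiver knows the preceding bits. That reduction applies equally to copying into a second alphabet. By Theorem~\ref{thm:relabel}, it cannot by itself give a growing bound at unlimited precision.

\paragraph{Lower Bounds at Unlimited Precision.}
\citet{kozachinskiy2024} and \citet{kozachinskiy2025} bound one-layer models through VC dimension. They hold one part of the input fixed while another part selects what to retrieve. In copying, changing $i$ also changes how much of the source is repeated, so the two parts cannot be varied independently. \citet{hsu2026} and \citet{rajaraman2026} clear the softmax denominators to obtain a low-degree polynomial, and derive head lower bounds for parity and related functions. We start with the same step. Degree alone does not suffice here, since for fixed $n$ and $i$ the answer is a single input bit.

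\paragraph{Comparison with \citet{wen2026}.}
We use their task and their definition of shift invariance. Their Theorem 3.1 treats one head, and our Theorem~\ref{thm:main} extends the impossibility to polynomially many. Their two-layer construction (Theorem 3.2 there) shows that the restriction to one layer is needed. Their one-head 2D-RoPE construction (Theorem 4.1 there) assumes that the source occupies one line, and Corollary~\ref{cor:2d} shows that it cannot be extended to multi-line text.

\paragraph{Mathematical Tools.}
We use several classical devices: the Wronskian factorization of a differential operator~\citep{polya1922}, maximum-volume bases in the manner of Auerbach, the pigeonhole argument of Siegel's lemma, and rounding at a vertex of a polytope. Wronskians have been used to count zeros in algebraic complexity~\citep{koiran2015}. We have not seen Theorem~\ref{thm:shift} elsewhere.

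\section{One Layer Can Copy by Cancellation}\label{sec:upper}

\subsection{Our Setting}

Fix $a,b\ge1$. The tokens $\tA_1,\dots,\tA_a,\tB_1,\dots,\tB_b,0,1$ are distinct. For an input $x$, let $x_t$ be the token at distance $t$ from the end, so that $x_0$ is the query token. A \emph{shift-invariant layer with $H$ heads} computes
\begin{equation}\label{eq:model}
Y(x)=\theta(x_0)+\sum_{h=1}^H\frac{\sum_t e^{f_h(t,x_0,x_t)}\,\Delta_h(x_t)}{\sum_t e^{f_h(t,x_0,x_t)}},
\end{equation}
where $f_h$, $\Delta_h$ and $\theta$ are arbitrary real functions. Here $Y$ is the logit of $1$ minus the logit of $0$. The function $\Delta_h$ absorbs the value and output matrices, and $\theta$ accounts for a residual connection. The embedding dimension is unrestricted. The case $H=1$, $\theta=0$ is the model of \citet{wen2026}, and all our constructions have $\theta=0$.

Write $\sigma(0)=-1$ and $\sigma(1)=1$. The layer \emph{copies up to length $N$} if $\sigma(s_i)\,Y(\Str(s,i))>0$ whenever $1\le i\le|s|\le N$. We call the scores \emph{bit-blind} if $f_h(t,q,0)=f_h(t,q,1)$ for all $h,t,q$.

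\subsection{The Reach of a Single Head}

\begin{proposition}\label{prop:one}
No shift-invariant layer with one head copies up to length $6$. If $b\ge3$, some shift-invariant layer with one head copies up to length $5$.
\end{proposition}

Theorem 3.1 of \citet{wen2026} states the impossibility with $5$ in place of $6$. Its proof compares $\Str(100,3)$ with $\Str(001,3)$ as if they differed only in the source, but their copied prefixes differ too. Our length-five head exploits the omitted term. Their qualitative conclusion is unaffected.

\subsection{Longer Strings}

\begin{theorem}\label{thm:upper}
For every $N$, some shift-invariant layer with at most $40\lceil\sqrt N\rceil$ heads and bit-blind scores copies up to length $N$.
\end{theorem}

Take $m\approx\sqrt N$, and give geometrically growing weights to the source bits $s_i,s_{i-m},s_{i-2m},\dots$. Selecting this residue class costs $O(m)$ heads. Every selected bit other than $s_i$ has already been copied. These copies lie at fewer than $m$ fixed offsets, so $O(m)$ more heads can subtract them.

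\begin{theorem}\label{thm:relabel}
Suppose that the copied prefix in $\Str(s,i)$ is written with two new tokens $0',1'$. Then one fixed shift-invariant layer with two heads predicts $s_i$ correctly for all $s$ and $i$, at every length.
\end{theorem}

Both constructions use attention weights of exponentially different sizes, and we make no claim that training finds them. The proofs for this section are in Appendix~\ref{app:constructions}.

\section{One Layer Needs Polynomially Many Heads}\label{sec:lower}

Throughout, $c$ and $C$ denote positive constants that depend at most on $b$, and $N\ge2$.

\subsection{The Main Lower Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
If a shift-invariant layer \eqref{eq:model} with $H$ heads copies up to length $N$, then
\[
H\ge c\,N^{1/4}/\sqrt{\log N}.
\]
If its scores are bit-blind, then $H\ge c\,N^{1/3}/\log N$.
\end{theorem}

The proof uses inputs of a single total length. It remains valid if the readout is told $n$ and $i$ and may depend on them arbitrarily. Theorem~\ref{thm:general} gives the detailed statement.

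\subsection{Shifted Subspaces Rarely Cancel}\label{sec:shift}

For a finitely supported sequence $\alpha:\Z\to\R$, let $\|\alpha\|_{(R)}$ be the $R$-th largest of the numbers $|\alpha(j)|$. This is the size of $\alpha$ after its $R-1$ largest entries are discarded. Let $(S^\tau\beta)(j)=\beta(j-\tau)$.

\begin{theorem}\label{thm:shift}
Let $N\ge4$ and $1\le D,R\le N$ be integers. Let $E$ and $F$ be spaces of real sequences supported in $[-N,N]$, each of dimension at most $D$. For all but $CD^2R\log^2N$ integers $\tau\in[-N,N]$,
\[
\|\alpha\|_{(2R)}\le\exp(CD^2\log^3N)\,\|\alpha+S^\tau\beta\|_{(R)}
\qquad\text{for all }\alpha\in E,\ \beta\in F .
\]
\end{theorem}

No condition number of $E$ or $F$ appears, which is why the theorem applies to weights of any size. The number of exceptional shifts is optimal up to the factor $\log^2N$. To see this, take $N\ge3D^2R$. Let $E$ be spanned by the indicators of $[kDR,kDR+2R)$ and $F$ by those of $[-lR,-lR+2R)$, for $0\le k,l<D$. Every $\tau$ with $|\tau-(kD+l)R|<R/2$ is then exceptional.

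\paragraph{Proof Sketch for Theorem~\ref{thm:main}.}
The prediction is the sign of a polynomial of degree at most $H$ in $D=2H$ sums, namely the numerators and denominators in \eqref{eq:model}. If $N$ is much larger than $H^4$, then most indices $i$ correspond to non-exceptional shifts in Theorem~\ref{thm:shift}, even for $R\approx H^2$. By pigeonhole, there are two source strings that first differ at such an index and whose sums agree to about $N/D$ digits. Theorem~\ref{thm:shift} implies that, in every direction, this discrepancy is far smaller than the effect of many bits that are irrelevant to the answer. We show that a low-degree polynomial cannot detect such a discrepancy under all settings of the irrelevant bits. Appendices~\ref{app:lower}--\ref{app:tech} give the full proof.

\subsection{Extensions to MLPs and to 2D-RoPE}\label{sec:ext}

Now let the heads have vector values of any dimension, and let $o(x)$ be their concatenated output. A \emph{block with $W\ge1$ hidden units} computes
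\begin{equation}\label{eq:block}
Y(x)=\ell_0(o(x))+\sum_{\nu=1}^W c_\nu\,\ReLU\bigl(\ell_\nu(o(x))\bigr),
\end{equation}
where the $\ell_\nu$ are affine and may depend on $x_0$. There is no normalization between the attention and the output.

\begin{theorem}\label{thm:mlp}
If a block \eqref{eq:block} with $H$ shift-invariant heads and $W$ hidden units copies up to length $N$, then $H^9W^8\ge cN/\log^3N$. In particular, $\max\{H,W\}\ge cN^{1/17}/\log N$.
\end{theorem}

For 2D encodings, consider the \emph{multi-line layout}. Each token of $\Str(s,i)$ is written on its own line and followed by a line break. Here the line break is a new token, and the prediction is made at the last one.

\begin{corollary}\label{cor:2d}
Let the scores be arbitrary functions of the row offset, the column offset and the two tokens, as in 2D-RoPE. To copy up to length $N$ in the multi-line layout, one attention layer with a linear readout needs $H\ge cN^{1/4}/\sqrt{\log N}$ heads. A block \eqref{eq:block} needs $H^9W^8\ge cN/\log^3N$.
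\end{corollary}

Thus the layout alone changes the cost of one-layer 2D-RoPE copying from one head to polynomially many.

\section{Conclusion}

The single-head impossibility of \citet{wen2026} extends to $N^{1/4-o(1)}$ heads, and it does not extend to $40\lceil\sqrt N\rceil$ heads. Both facts come from the copied prefix. A layer can subtract it from the source, but a layer with few heads can do so accurately at only a few alignments.

We leave three questions open. (i) Is $H^*(N)=N^{1/2-o(1)}$? (ii) Can the factor $\exp(CD^2\log^3N)$ in Theorem~\ref{thm:shift} be reduced to $\exp(D\log^{O(1)}N)$? Our reduction would then answer (i) for bit-blind scores. (iii) Does a polynomial lower bound hold for ReLU MLPs of unrestricted depth?

\begin{thebibliography}{99}
\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995}
P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

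\bibitem[Guo et~al.(2026)]{guo2026}
A.~Guo, T.~Huang, C.~Yang, and Z.~Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.

\bibitem[Hsu(2026)]{hsu2026}
D.~Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

\bibitem[Jelassi et~al.(2024)]{jelassi2024}
S.~Jelassi, D.~Brandfonbrener, S.~Kakade, and E.~Malach. Repeat after me: Transformers are better than state space models at copying. In \emph{ICML}, 2024.

\bibitem[Koiran et~al.(2015)]{koiran2015}
P.~Koiran, N.~Portier, and S.~Tavenas. A Wronskian approach to the real $\tau$-conjecture. \emph{J. Symbolic Comput.}, 68, 2015.

\bibitem[Kozachinskiy(2024)]{kozachinskiy2024}
A.~Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

\bibitem[Kozachinskiy et~al.(2025)]{kozachinskiy2025}
A.~Kozachinskiy, F.~Urrutia, H.~Jimenez, T.~Steifer, G.~Pizarro, M.~Fuentes, F.~Meza, C.~B. Calderon, and C.~Rojas. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

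\bibitem[Miltersen et~al.(1998)]{miltersen1998}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.}, 57, 1998.

\bibitem[P\'olya(1922)]{polya1922}
G.~P\'olya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.}, 24, 1922.

\bibitem[Rajaraman et~al.(2026)]{rajaraman2026}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

\bibitem[Sanford et~al.(2024)]{sanford2024}
C.~Sanford, D.~Hsu, and M.~Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

\bibitem[Su et~al.(2024)]{su2024}
J.~Su, M.~Ahmed, Y.~Lu, S.~Pan, W.~Bo, and Y.~Liu. RoFormer: Enhanced transformer with rotary position embedding. \emph{Neurocomputing}, 568, 2024.

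\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, Y.~Zhang, Y.~Chen, and K.~Lyu. Frontier language models struggle to copy: Text can be better viewed in 2D. arXiv:2607.16072, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Distances.}
In $\Str(s,i)$ with $|s|=n$, the tokens $\tA_a$ and $\tB_b$ are at distances
\[
t_A=n+i+b-1,\qquad t_B=i-1
\]
from the end. The source bit $s_j$ is at distance $t_A-j$. For $j<i$, its copy is at distance $t_B-j$. We write $\sigma_j=\sigma(s_j)$. The \emph{weight} of a position in a head is $e^{f_h(t,x_0,x_t)}$, which can be any positive function of $(t,x_0,x_t)$.

\paragraph{Conventions.}
The $R$-th largest member of a family with fewer than $R$ members is $0$. A \emph{subset sum} of $(v_j)_{j\in J}$ \emph{based at} $z_0$ is a point $z_0+\sum_{j\in I}v_j$ with $I\subseteq J$.

\paragraph{Standard Facts.}
\begin{enumerate}
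\item[(F1)] Let a real polynomial of degree at most $r$ have modulus at most $1$ on $[-1,1]$. Then its modulus on $[-y,y]$ is at most $(2y)^r$ for $y\ge1$, and its derivative has modulus at most $r^2$ on $[-1,1]$. These are the inequalities of Chebyshev and Markov~\citep{borwein1995}.
\item[(F2)] From a finite family of vectors, choose a basis of its span with maximum volume. By Cramer's rule, every member of the family has all its coordinates in $[-1,1]$ in this basis.
\item[(F3)] Any $M\ge2$ linear forms on $\R^k$ realize at most $M^{O(k)}$ sign patterns.
\end{enumerate}

\section{Proofs of the Constructions}\label{app:constructions}

\subsection{Proof of Proposition~\ref{prop:one}}

\paragraph{Length Six Is Impossible.}
Restrict to $i\ge2$ and $s_{i-1}=0$. After multiplication by the positive denominator, $Y$ has the form $\sum_t g(t,x_t)$. Put $w(t)=g(t,1)-g(t,0)$ and $w_k=w(k+b-1)$. For fixed $(n,i)$ the sum is affine in the remaining bits. The coefficient of $s_j$ is $w_{n+i-j}$ for $j\ge i$, and $w_{n+i-j}+w(i-1-j)$ for $j\le i-2$. The sign must equal $\sigma_i$, so the coefficient of $s_i$ exceeds the sum of the moduli of the others. For $(n,i)=(3,3)$, $(4,3)$ and $(6,2)$ this gives
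\[
w_3>|w_5+w(1)|,\qquad w_4>|w_3|+|w_6+w(1)|,\qquad w_6>|w_5|+|w_4|.
\]
The first two inequalities imply $w_4>|w_6-w_5|$, which contradicts the third.

\paragraph{Length Five Is Possible.}
Give the value $1$ to $0$, $1$ and $\tB_b$, the value $-1$ to $\tA_a$, and the value $0$ to all other tokens. For a query token $q$, use the following weights:
\begin{itemize}
\item $M+\sigma(x_t)\,\omega_q(t)$ on a bit at distance $t$;
\item $M+\beta_q(i)$ on $\tB_b$ at distance $i-1$;
\item $Mk-\alpha_q(k)$ on $\tA_a$ at distance $k+b-1$.
\end{itemize}
For large $M$, these are positive on the relevant range. The input contains $n+i-1$ bits, so the numerator of $Y$ is
\[
\sum_{t:\,x_t\in\{0,1\}}\sigma(x_t)\,\omega_q(t)+\alpha_q(n+i)+\beta_q(i).
\]
For $q=\tB_b$ we have $i=1$. Take $\omega_q(t)=2^t$ and $\alpha_q=\beta_q=0$. The farthest bit, $s_1$, then determines the sign.

For $q\in\{0,1\}$, take $\omega_q(t)=-16$ for $t\le3$ and $\omega_q(k+b-1)=w_k$ for $k\ge2$, where
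\[
w_2=1,\quad w_3=2,\quad w_4=8,\quad w_k=16\ \ (k\ge5).
\]
These prescriptions do not overlap, because $b\ge3$. Take $\alpha_q=\sigma(q)\alpha$ and $\beta_q=\sigma(q)\beta$, where
\[
(\alpha(4),\dots,\alpha(10))=(14,8,0,-4,-8,-8,-8),\qquad(\beta(2),\dots,\beta(5))=(0,8,8,8).
\]
Each bit $s_j$ with $j\le i-2$ cancels against its copy, since $n+i-j\ge5$. What remains is
\[
\sum_{j=i}^n\sigma_j\,w_{n+i-j}+\sigma(q)\bigl[w_{n+1}-16+\alpha(n+i)+\beta(i)\bigr].
\]
Among the ten pairs $2\le i\le n\le5$, the bracket equals $4$ at $(n,i)=(4,3)$, equals $-4$ at $(5,2)$, and vanishes otherwise. In the two special cases, $\sigma_iw_n$ dominates because $8>2+4$ and $16>8+2+1+4$. In the other cases, it dominates because $w_n>\sum_{k=2}^{n-1}w_k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $m=\lceil\sqrt N\rceil$, and let $t_*=t_A-t_B-1$ be the distance of $s_i$. Define
\[
\psi(t_A,t_B,t)=3^{t-t_*}\,\mathbf 1[t\equiv t_*\bmod m]-\sum_{l=1}^{m}3^{lm}\,\mathbf 1[t_B\ge lm]\,\mathbf 1[t=lm-1],
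\]
and let $Y_0=\sum_{t:\,x_t\in\{0,1\}}\sigma(x_t)\psi(t_A,t_B,t)$. For $l\ge1$, there is a bit at distance $t_*+lm$ exactly when $lm\le t_B$, which forces $l\le m$. This bit is $s_{i-lm}$, and its copy is at distance $lm-1$. These terms therefore cancel against the second part of $\psi$. The terms of the first part with $t<t_*$ have total modulus at most $1/2$. Hence $|Y_0-\sigma_i|\le1/2$. There are finitely many inputs, so it suffices to approximate $Y_0$ arbitrarily well on each.

With $\zeta=e^{2\pi\ii/m}$, the first part of $\psi$ equals
\[
\frac1m\sum_{p=0}^{m-1}\operatorname{Re}\,(3\zeta^p)^{\,t-t_A+t_B+1}.
\]
The real part of a product of three complex factors is a sum of four products of real factors. So $\psi$ is a sum of at most $5m$ real products $A(t_A)B(t_B)w(t)$. On the finite range in question, write $A$ and $w$ as differences of positive functions and absorb the signs into $B$. This gives at most $20m$ products with $A,w>0$.

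We realize each product with two heads, indexed by $\pm$. Fix $M>\max|B|$. At distance $t$, head $\pm$ gives weight $A(t)^{-1/2}$ to $\tA_a$, weight $\varepsilon(M\pm B(t))$ to $\tB_b$, weight $\eta w(t)$ to a bit, and weight $\eta$ to any other token. A bit $x_t$ has value $\mp\sigma(x_t)/(2\varepsilon\eta)$, and all other values are zero. Put $X=\sum_{t:\,x_t\in\{0,1\}}\sigma(x_t)w(t)$. As $\eta\to0$, the sum of the two heads tends to
\[
\frac{X}{2\varepsilon}\left[\frac1{A(t_A)^{-1/2}+\varepsilon M-\varepsilon B(t_B)}-\frac1{A(t_A)^{-1/2}+\varepsilon M+\varepsilon B(t_B)}\right].
\]
As $\varepsilon\to0$, this tends to $A(t_A)B(t_B)X$. We have used at most $40m$ heads, all bit-blind. \qed

\subsection{Proof of Theorem~\ref{thm:relabel}}

At distance $t$, the first head gives weight $5^t$ to $\tA_a,0,1$ and weight $5^{-t-2}$ to other tokens. Its values on $0,1$ are $-1,1$. The second head gives weight $5^t$ to $\tB_b,0',1'$ and weight $5^{-t-2}$ to other tokens. Its values on $0',1'$ are $1,-1$. All other values are zero.

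Let $X_k=\sum_{j=1}^k5^{-j}\sigma_j$. Dividing the weights of the two heads by $5^{t_A}$ and $5^{t_B}$ gives $Y=X_n/Z_1-X_{i-1}/Z_2$, where
\[
Z_1=1+\sum_{j=1}^n5^{-j}+\varepsilon_1,\qquad Z_2=1+\sum_{j=1}^{i-1}5^{-j}+\varepsilon_2,\qquad0\le\varepsilon_1,\varepsilon_2\le5^{-i}/4 .
\]
Thus $Z_1Y=(X_n-X_{i-1})+X_{i-1}(Z_2-Z_1)/Z_2$. The first term has sign $\sigma_i$ and modulus at least $\frac34\,5^{-i}$. The second has modulus at most $\frac14\cdot\frac32\,5^{-i}$. Hence $Y$ has sign $\sigma_i$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Theoretical Setup and Detailed Statement}

Let $\varphi$ be any map from pairs (distance, token) to $\R^D$, and put $\Phi(x)=\sum_t\varphi(t,x_t)$. We say that functions $G_{n,i}:\R^D\to\R$ \emph{decode $\Phi$ up to length $N$} if
\[
\sigma(s_i)\,G_{n,i}\bigl(\Phi(\Str(s,i))\bigr)>0
\]
whenever $2\le i\le n\le N$, $s\in\{0,1\}^n$ and $s_{i-1}=0$.

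\begin{theorem}[Detailed statement of the lower bounds]\label{thm:general}
Suppose that the functions $G_{n,i}$ decode $\Phi$ up to length $N$. Let $r,W\ge1$.
\begin{enumerate}
\item[(i)] If every $G_{n,i}$ is a polynomial of degree at most $r$, then
\[
N\le C\bigl(D^3r\log^2N+D^3\log^3N+Dr^2\log N\bigr).
\]
\item[(ii)] If every $G_{n,i}$ has the form $P_0+\sum_{\nu=1}^Wc_\nu\ReLU(P_\nu)$, with polynomials $P_\nu$ of degree at most $r$, then $N\le CD^4r^5W^4\log^3N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Deduction of Theorems~\ref{thm:main} and~\ref{thm:mlp} and Corollary~\ref{cor:2d}]
On the inputs considered, the query token is $0$. Let $\Phi$ list the $H$ numerators and $H$ denominators in \eqref{eq:model}. Multiplying $Y$ by the product of the denominators preserves its sign and gives a polynomial in $\Phi$ of degree at most $H$. Part (i) yields $N\le C(H^4\log^2N+H^3\log^3N)$, which implies the first claim of Theorem~\ref{thm:main}. For bit-blind scores, the denominators depend only on $(n,i)$. We may then take $r=1$, and obtain $N\le CH^3\log^3N$.

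For a block \eqref{eq:block}, each $\ell_\nu(o(x))$ has the form \eqref{eq:model}, with the same denominators for all $\nu$. Listing all numerators and denominators gives $D=H(W+2)$. Since $\ReLU$ is positively homogeneous, clearing denominators puts us in case (ii) with $r=H$. This proves Theorem~\ref{thm:mlp}.

In the multi-line layout, the query is always a line break. The token $x_t$ and its line break lie $t$ rows above the query, at column offsets $1$ and $0$. Their joint contribution to any numerator or denominator is therefore a function of $(t,x_t)$. The same two arguments prove Corollary~\ref{cor:2d}.
\end{proof}

We need only the following property of the readout. It says that a displacement $u$ cannot always be detected if, in every direction, many other displacements are much larger.

\begin{definition}
A function $G:\R^D\to\R$ is \emph{$(R_0,\delta)$-maskable} if the following holds. Let $z_0,u\in\R^D$, and let $(v_j)_{j\in J}$ be at most $N$ vectors in $\R^D$ with
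\begin{equation}\label{eq:mask}
|\ip{\lambda}{u}|\le\delta\,\bigl\|(\ip{\lambda}{v_j})_{j\in J}\bigr\|_{(R_0)}\qquad\text{for all }\lambda\in\R^D .
\end{equation}
Then some subset sum $z$ of $(v_j)$ based at $z_0$ satisfies $G(z)G(z+u)\ge0$.
\end{definition}

\begin{proposition}\label{prop:reduction}
Let $0<\delta\le1$. If $(R_0,\delta)$-maskable functions decode $\Phi$ up to length $N$, then
\[
N\le C\bigl(D^2R_0\log^2N+D^3\log^3N+D\log(1/\delta)\bigr).
\]
\end{proposition}

Theorem~\ref{thm:general} follows by inserting the parameters from Lemmas~\ref{lem:poly} and~\ref{lem:relu}. In doing so we may assume $D,r\le N$ in (i) and $D,rW\le N$ in (ii), since the bounds are trivial otherwise.

\subsection{Proof of Proposition~\ref{prop:reduction}}

Put $L=\lfloor N/3\rfloor$ and $R=4(R_0+b+1)+\lceil C_1D\log N\rceil$, with $C_1$ a large constant. We may assume that $N$ is large and that $D,R\le L$, since the claim holds otherwise.

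\paragraph{Step 1: The Effect of Each Bit.}
For $2\le i\le L$, we use strings of length $n=N+1-i$. Then $t_A=N+b$ does not depend on $i$. Let $w(t)=\varphi(t,1)-\varphi(t,0)$, and define two $\R^D$-valued sequences by
\[
U(j)=w(N+b-j)\ \ (1\le j\le L),\qquad V(j)=w(-j)\ \ (-L\le j\le0),
\]
with value zero elsewhere. Put
\[
v^i=U+S^{i-1}V,\qquad J_i=\bigl([\,i-1-L,\,-b\,]\cup[1,L]\bigr)\setminus\{i-1\},
\]
where intervals consist of integers. We attach a bit of $s$ to each $j\in J_i$.
\begin{itemize}
\item To $j\ge1$ we attach $s_j$. Changing it from $0$ to $1$ adds $w(N+b-j)$ to $\Phi$. If $j<i$, its copy adds a further $w(i-1-j)$.
\item To $j\le-b$ we attach the source bit at distance $t=i-1-j\in[i+b-1,L]$. Its index $N+b-t$ lies in $(L,n]$, so it has not been copied. Changing it adds $w(i-1-j)$.
\end{itemize}
These bits are distinct, and the bit attached to $j$ adds exactly $v^i(j)$. All other bits, including $s_{i-1}$, are set to $0$. The support of $v^i$ lies in $[-L,L]$, and at most $b+1$ of its points are outside $J_i$.

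For $\lambda\in\R^D$, write $\alpha_\lambda=\ip{\lambda}{U}$ and $e_{\lambda,i}=\ip{\lambda}{v^i}$. Apply Theorem~\ref{thm:shift} to $E=\{\ip{\lambda}{U}\}$ and $F=\{\ip{\lambda}{V}\}$. We obtain a set $X$ of at most $CD^2R\log^2N$ indices such that, with $\Lambda=\exp(CD^2\log^3N)$,
\begin{equation}\label{eq:nonres}
\|\alpha_\lambda\|_{(2R)}\le\Lambda\|e_{\lambda,i}\|_{(R)}\qquad\text{for all }i\notin X\text{ and all }\lambda .
\end{equation}
Next apply Lemma~\ref{lem:basis} to $E$, with the seminorms $|\alpha(j)|$ for $1\le j\le L$ and with $m=2R$. Let $X'$ be the set of $j$ with $E_j\ne\{0\}$. Then $|X'|\le2RD$, and
\begin{equation}\label{eq:thick}
|\alpha_\lambda(j)|\le2D\|\alpha_\lambda\|_{(2R)}\qquad\text{for all }j\notin X'\text{ and all }\lambda .
\end{equation}

\paragraph{Step 2: Reserving the Masking Bits.}
We claim that there is a set $\Sigma\subseteq[2,L]$ with $|\Sigma|\ge L/4$ and
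\begin{equation}\label{eq:reserve}
\|e_{\lambda,i}\|_{(R)}\le\bigl\|(e_{\lambda,i}(j))_{j\in J_i\setminus\Sigma}\bigr\|_{(R_0)}\qquad\text{for all }i\text{ and }\lambda .
\end{equation}
Put each index of $[2,L]$ in $\Sigma$ independently with probability $1/2$. By (F3), there are at most $N^{O(D)}$ sets of the form $\{j\in[-L,L]:|e_{\lambda,i}(j)|\ge y\}$, as $i$, $\lambda$ and $y$ vary. Fix one that has at least $R$ elements. By Hoeffding's inequality, it has fewer than $R/4$ elements outside $\Sigma$ with probability at most $e^{-R/8}$. For large $C_1$, a union bound gives a set $\Sigma$ with $|\Sigma|\ge L/4$ for which this never happens.

Now take $y=\|e_{\lambda,i}\|_{(R)}$, which we may assume is positive. At least $R/4-(b+1)\ge R_0$ indices $j\in J_i\setminus\Sigma$ satisfy $|e_{\lambda,i}(j)|\ge y$. This proves \eqref{eq:reserve}.

\paragraph{Step 3: A Near Collision.}
Let $\Sigma'=\Sigma\setminus(X\cup X')$ and $\kappa=4N\,2^{-N/(20D)}$. If $|\Sigma'|<N/20$, then $N\le CD^2R\log^2N$. If $\kappa>N$, then $N<40D$. The proposition holds in both cases, so assume that neither occurs.

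Choose a basis among $(U(j))_{j\in\Sigma'}$ as in (F2). In this basis, the $2^{|\Sigma'|}$ sums of subfamilies have coordinates in $[-N,N]$. That cube can be covered by at most $(3N/\kappa)^D<2^{N/20}$ cubes of side $\kappa$. So two different subsets of $\Sigma'$ have sums in the same small cube. Removing their intersection gives disjoint sets $I,I'\subseteq\Sigma'$, not both empty, such that
\[
u=\sum_{j\in I'}U(j)-\sum_{j\in I}U(j)
\]
has coordinates in $[-\kappa,\kappa]$. Let $i=\min(I\cup I')$ and $J=J_i\setminus\Sigma$. Note that $i\notin X$. By \eqref{eq:thick}, \eqref{eq:nonres} and \eqref{eq:reserve},
\begin{equation}\label{eq:small}
|\ip{\lambda}{u}|\le D\kappa\max_{j\in\Sigma'}|\alpha_\lambda(j)|\le2D^2\kappa\Lambda\,\bigl\|(\ip{\lambda}{v^i(j)})_{j\in J}\bigr\|_{(R_0)}\qquad\text{for all }\lambda .
\end{equation}

\paragraph{Step 4: The Contradiction.}
For $T\subseteq J$, let $s$ have its ones at the bits attached to $I\cup T$, and let $s'$ have its ones at the bits attached to $I'\cup T$. Then $s_i\ne s'_i$ and $s_{i-1}=s'_{i-1}=0$. As $T$ varies, $z=\Phi(\Str(s,i))$ runs over all subset sums of $(v^i(j))_{j\in J}$ based at a fixed point. Since $v^i(j)=U(j)$ for $j\ge i$, we have $\Phi(\Str(s',i))=z+u$. Correct decoding gives $G_{n,i}(z)G_{n,i}(z+u)<0$ for every such $z$.

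By maskability and \eqref{eq:small}, this forces $2D^2\kappa\Lambda>\delta$. Taking logarithms yields $N\le CD\bigl(D^2\log^3N+\log(1/\delta)\bigr)$. \qed

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

\subsection{Technical Challenges and Proof Outline}

On the Fourier side, a shift by $\tau$ is multiplication by $e^{\tau\xi}$. At one frequency, cancellation between $E$ and $S^\tau F$ makes a polynomial in $\tau$ of degree $\dim E\cdot\dim F$ small, which can happen only near its roots. Two difficulties remain. A given sequence may be negligible at the chosen frequency, and the cancellation may fail at $R-1$ unknown positions. We handle both by a doubling argument based on Lemma~\ref{lem:basis}, first over frequencies and then over residue classes.

In this appendix, $N\ge4$ and $D\le N$. All spaces consist of real sequences supported in $[-N,N]$ and have dimension at most $D$. All shifts are integers in $[-N,N]$. For a finitely supported sequence $\alpha$ and $\xi\in\mathbb C$, put
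\[
\hat\alpha(\xi)=\sum_j\alpha(j)e^{j\xi},\qquad p_\xi(\alpha)=\Bigl(\sum_{k=0}^{2D-1}|\hat\alpha^{(k)}(\xi)|^2\Bigr)^{1/2}.
\]

\subsection{Cancellation at One Frequency}

\begin{lemma}\label{lem:local}
To each space $E$ one can assign a $2\pi\ii$-periodic set $\Sing(E)\subset\mathbb C$, with at most $2ND^2$ points per period, such that the following holds. Let $\xi_0\in\ii\R$ be at distance at least $N^{-10}$ from $\Sing(E)\cup\Sing(F)$. Then, for all but $\dim E\cdot\dim F$ shifts $\tau$,
\[
p_{\xi_0}(\alpha)\le N^{CD^2}p_{\xi_0}(\alpha+S^\tau\beta)\qquad\text{for all }\alpha\in E,\ \beta\in F .
\]
\end{lemma}

\begin{proof}
Fix a basis $u_1,\dots,u_d$ of $E$. Let $W_l$ be the Wronskian of $\hat u_1,\dots,\hat u_l$, with $W_0=1$. These functions are analytic and linearly independent, so $W_l\not\equiv0$. Moreover, $W_l$ is a Laurent polynomial in $e^\xi$ with exponents in $[-lN,lN]$. It therefore has at most $2DN$ zeros per period, counted with multiplicity. Let $\Sing(E)$ be the set of zeros of $W_1,\dots,W_d$.

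Let $d'=\dim F$. The inequality is trivial if $dd'=0$, so assume otherwise. Put
\[
\rho_l=\frac{W_l'}{W_l}-\frac{W_{l-1}'}{W_{l-1}},\qquad\mathcal L_k=(\partial-\rho_k)\cdots(\partial-\rho_1),\qquad\mathcal L_0=1 .
\]
The operator $\mathcal L_k$ annihilates $\hat u_1,\dots,\hat u_k$. Indeed, if this holds for $k$, then $\mathcal L_k$ is the monic operator $g\mapsto\mathrm{Wr}(\hat u_1,\dots,\hat u_k,g)/W_k$. It thus sends $\hat u_{k+1}$ to $W_{k+1}/W_k$, which $\partial-\rho_{k+1}$ annihilates. Define $\tilde\rho_l$ from $F$ in the same way. Then
\[
\mathcal M_\tau=(\partial-\tau-\tilde\rho_{d'})\cdots(\partial-\tau-\tilde\rho_1)
\]
annihilates $e^{\tau\xi}\hat\beta(\xi)$ for every $\beta\in F$.

Factoring $W_l$ as a Laurent polynomial gives $W_l'/W_l=m_l+\sum_\zeta(1-e^{\zeta-\xi})^{-1}$. Here $|m_l|\le DN$, and $\zeta$ runs over the zeros in one period. Since $|1-e^y|\ge c\min\{1,\operatorname{dist}(y,2\pi\ii\Z)\}$, all $\rho_l$ and $\tilde\rho_l$ are analytic and bounded by $N^{O(1)}$ on the disc $|\xi-\xi_0|\le N^{-10}/2$.

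For $\alpha\in E$, the vector $\mathbf y=(\mathcal L_0\hat\alpha,\dots,\mathcal L_{d-1}\hat\alpha)^\top$ satisfies $\mathbf y'=A\mathbf y$. The matrix $A$ has diagonal $\rho_1,\dots,\rho_d$, ones on the superdiagonal, and zeros elsewhere. Hence, for any analytic row vector $\mathbf g$,
\begin{equation}\label{eq:rule}
(\mathbf g\mathbf y)'=(\mathbf g'+\mathbf gA)\mathbf y .
\end{equation}
Let $e=\alpha+S^\tau\beta$, so that $\mathcal M_\tau\hat e=\mathcal M_\tau\hat\alpha$. Start from $\hat\alpha=(1,0,\dots,0)\mathbf y$, and apply the first-order factors one at a time using \eqref{eq:rule}. This gives
\begin{equation}\label{eq:system}
\bigl(\mathcal L_k\mathcal M_\tau\hat e\,(\xi_0)\bigr)_{k=0}^{d-1}=Q(\tau)\,\mathbf y(\xi_0),
\end{equation}
where $Q$ is a $d\times d$ matrix polynomial that does not depend on $\alpha$ or $\beta$. Its leading term is $(-\tau)^{d'}$ times the identity, because the rule \eqref{eq:rule} turns $\mathcal L_k$ into the $(k+1)$-st unit row.

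Each row involves fewer than $2D$ factors. Apply Cauchy's estimate on discs whose radii decrease by $N^{-10}/(8D)$ at each step. Each factor then increases the supremum norm by at most $N^{O(1)}$. So the entries of $Q(\tau)$ are at most $N^{O(D)}$ for $|\tau|\le N$. The same estimate gives $p_{\xi_0}(\alpha)\le N^{O(D)}\|\mathbf y(\xi_0)\|$. It also bounds by $N^{O(D)}$ the coefficients at $\xi_0$ of the operator $\mathcal L_k\mathcal M_\tau$, whose order is less than $2D$. The left side of \eqref{eq:system} is therefore at most $N^{O(D)}p_{\xi_0}(e)$.

The polynomial $\det Q$ has degree $dd'$ and leading coefficient $\pm1$. All but $dd'$ integers $\tau$ are at distance at least $1/2$ from each of its roots, and these satisfy $|\det Q(\tau)|\ge2^{-D^2}$. For such shifts, Cramer's rule gives $\|Q(\tau)^{-1}\|\le N^{O(D^2)}$. The lemma follows from \eqref{eq:system}.
\end{proof}

\subsection{Cancellation at All Positions}

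\begin{lemma}\label{lem:global}
For all but $C\dim E\cdot\dim F\cdot\log N$ shifts $\tau$,
\[
\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}\le\exp(CD^2\log^2N)\,\|\alpha+S^\tau\beta\|_\infty\qquad\text{for all }\alpha\in E,\ \beta\in F .
\]
\end{lemma}

\begin{proof}
Write $d=\dim E$, $d'=\dim F$ and $e=\alpha+S^\tau\beta$. Let $\Omega=\{2\pi\ii k/N^{10}:0\le k<N^{10}\}$, and let $\gamma_m(\alpha)$ be the $m$-th largest of the numbers $p_\xi(\alpha)$, $\xi\in\Omega$. On $\Omega$, the function $|\hat\alpha|^2$ has mean $\|\alpha\|_2^2$ and is at most $(2N+1)\|\alpha\|_2^2$. So $|\hat\alpha|\ge\|\alpha\|_2/2$ on at least a fraction $1/(4N)$ of $\Omega$. With $m_0=\lceil N^9/4\rceil$, this gives $\|\alpha\|_\infty\le2\gamma_{m_0}(\alpha)$.

We claim that for each $m\ge m_0$, all but $4dd'$ shifts satisfy
\begin{equation}\label{eq:double1}
\gamma_m(\alpha)\le N^{O(D^2)}\bigl(\gamma_{2m}(\alpha)+\|e\|_\infty\bigr)\qquad\text{for all }\alpha,\beta .
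\end{equation}
Starting from $m_0$, after $O(\log N)$ doublings we have $m>|\Omega|$ and $\gamma_m=0$. So the claim gives the bound on $\|\alpha\|_\infty$. The bound on $\|\beta\|_\infty\le\|\alpha\|_\infty+\|e\|_\infty$ follows.

To prove the claim, apply Lemma~\ref{lem:basis} with the seminorms $p_\xi$ and the parameter $2m$. We obtain a basis $(u_l)$ of $E$ and subspaces
\[
E_\xi=\operatorname{span}\{u_l:p_\xi(u_l)>\gamma_{2m}(u_l)\},\qquad\sum_{\xi\in\Omega}\dim E_\xi\le2md .
\]
For real $y$, the function $p_{\ii y}(u_l)^2$ is a trigonometric polynomial of degree at most $2N$. It is either constant or takes any given value at most $4N$ times per period. Hence there are at most $8ND$ different subspaces among the $E_\xi$. Their singular sets, together with $\Sing(F)$, contain at most $18N^5$ points per period. Each such point is, modulo $2\pi\ii$, within $N^{-10}$ of at most one point of $\Omega$. So Lemma~\ref{lem:local} applies to $(E_\xi,F)$ at $\xi$ for all but $18N^5\le m/2$ points $\xi\in\Omega$. Call the points where it applies \emph{regular}.

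Summed over the regular points, the number of exceptional shifts is at most $2mdd'$. So at most $4dd'$ shifts are exceptional at $m/2$ or more regular points. Let $\tau$ be any other shift, and fix $\alpha$ and $\beta$. We may assume $m\le|\Omega|$. Among the $m$ points with the largest $p_\xi(\alpha)$, there is a regular $\xi$ at which $\tau$ is not exceptional. Choose $\alpha'\in E_\xi$ with $p_\xi(\alpha-\alpha')\le2D\gamma_{2m}(\alpha)$. Lemma~\ref{lem:local}, applied to $\alpha'$ and $\beta$, gives
\[
\gamma_m(\alpha)\le p_\xi(\alpha)\le2D\gamma_{2m}(\alpha)+N^{CD^2}\bigl(p_\xi(e)+2D\gamma_{2m}(\alpha)\bigr).
\]
Since $e$ is supported in $[-2N,2N]$, we have $p_\xi(e)\le N^{O(D)}\|e\|_\infty$. This proves \eqref{eq:double1}.
\end{proof}

\subsection{Cancellation at All but a Few Positions}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
For a residue class $\omega$, let $\alpha|_\omega$ equal $\alpha$ on $\omega$ and zero elsewhere. Let $\gamma^q(\alpha)$ be the $2R$-th largest of the numbers $\|\alpha|_\omega\|_\infty$, over the classes $\omega$ modulo $q$. Put $g_q=\max\{\gamma^q(\alpha),\gamma^q(\beta)\}$ and $e=\alpha+S^\tau\beta$. We have $g_R=0$, and $\gamma^q(\alpha)=\|\alpha\|_{(2R)}$ once $q>2N$. It therefore suffices to show that for each $q=2R,4R,8R,\dots$, all but $CD^2R\log N$ shifts satisfy
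\begin{equation}\label{eq:double2}
g_q\le\exp(CD^2\log^2N)\bigl(g_{q/2}+\|e\|_{(R)}\bigr)\qquad\text{for all }\alpha,\beta .
\end{equation}
The theorem then follows from $O(\log N)$ applications of \eqref{eq:double2}.

Apply Lemma~\ref{lem:basis} to $E$, with the classes modulo $q/2$ and $m=2R$. Restrict each resulting subspace to each of the two classes modulo $q$ inside its class. This gives a space $E_\omega$ supported in $\omega$ for each class $\omega$ modulo $q$. These spaces satisfy $\sum_\omega\dim E_\omega\le4RD$, and $\alpha|_\omega$ is within $2Dg_{q/2}$ of $E_\omega$ in the supremum norm. Construct spaces $F_\omega$ from $F$ in the same way.

Apply Lemma~\ref{lem:global} to every pair $(E_\omega,F_{\omega'})$. Summed over all pairs, the number of exceptional shifts is at most $C(4RD)^2\log N$. So at most $16CD^2R\log N$ shifts are exceptional for more than $R$ pairs.

Let $\tau$ be any other shift, and fix $\alpha$ and $\beta$. There are at most $R$ classes $\omega$ for which $\tau$ is exceptional for $(E_\omega,F_{\omega-\tau})$. At most $R-1$ classes contain an entry of $e$ of modulus greater than $\|e\|_{(R)}$. For every remaining class $\omega$, use the identity $e|_\omega=\alpha|_\omega+S^\tau(\beta|_{\omega-\tau})$. Applying Lemma~\ref{lem:global} to the approximants of $\alpha|_\omega$ and $\beta|_{\omega-\tau}$ gives
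\[
\max\{\|\alpha|_\omega\|_\infty,\|\beta|_{\omega-\tau}\|_\infty\}\le2Dg_{q/2}+\exp(CD^2\log^2N)\bigl(\|e\|_{(R)}+4Dg_{q/2}\bigr).
\]
This holds for all but $2R-1$ classes, so the right side bounds both $\gamma^q(\alpha)$ and $\gamma^q(\beta)$. This proves \eqref{eq:double2}.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\subsection{A Basis Adapted to an Order Statistic}

\begin{lemma}\label{lem:basis}
Let $(p_\omega)_{\omega\in\Omega}$ be finitely many seminorms on a real space $E$ of dimension $d$. Let $\gamma(\alpha)$ be the $m$-th largest of the numbers $p_\omega(\alpha)$. There is a basis $u_1,\dots,u_d$ of $E$ for which the subspaces $E_\omega=\operatorname{span}\{u_l:p_\omega(u_l)>\gamma(u_l)\}$ have the following properties.
\begin{enumerate}
\item $\sum_\omega\dim E_\omega\le md$.
\item For all $\alpha\in E$ and $\omega\in\Omega$, some $\alpha'\in E_\omega$ satisfies $p_\omega(\alpha-\alpha')\le2d\,\gamma(\alpha)$.
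\end{enumerate}
\end{lemma}

\begin{proof}
Let $E^0$ be the span of the zeros of $\gamma$, and choose a basis $u_1,\dots,u_k$ of $E^0$ that consists of zeros. The function $\gamma=\min_{|T|<m}\max_{\omega\notin T}p_\omega$ is a minimum of finitely many seminorms whose kernels lie in $E^0$. So it is bounded below by a positive multiple of $\operatorname{dist}(\cdot,E^0)$. Consequently, $|\det(u_1,\dots,u_d)|$ has a finite positive supremum over all $u_{k+1},\dots,u_d$ with $\gamma(u_l)\le1$. Choose these vectors so as to attain at least half of the supremum.

Let $\alpha=\sum_lc_lu_l$ and $l>k$. If $\gamma(\alpha)>0$, replacing $u_l$ by $\alpha/\gamma(\alpha)$ shows that $|c_l|\le2\gamma(\alpha)$. If $\gamma(\alpha)=0$, then $\alpha\in E^0$ and $c_l=0$. Thus $|c_l|\gamma(u_l)\le2\gamma(\alpha)$ for every $l$, including $l\le k$.

Each $u_l$ satisfies $p_\omega(u_l)>\gamma(u_l)$ for fewer than $m$ indices $\omega$, which gives the first property. For the second, let $\alpha'$ be the sum of the terms $c_lu_l$ with $p_\omega(u_l)>\gamma(u_l)$. Each omitted term has seminorm at most $2\gamma(\alpha)$.
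\end{proof}

\subsection{Polynomials Are Maskable}

A \emph{box} is a set $K=\{\sum_{j\in B}y_jv_j:|y_j|\le1\}$ with $(v_j)_{j\in B}$ linearly independent.

\begin{lemma}\label{lem:tame}
Let $P$ be a polynomial on $\R^D$ of degree at most $r$, where $r\ge1$. Let $z_0\in\R^D$, and let $(v_j)_{j\in J}$ be a finite family in $\R^D$. There are a set $J_1\subseteq J$ with $|J_1|\le rD$, a box $K$ containing every $v_j$ with $j\notin J_1$, and a subset sum $z$ of $(v_j)_{j\in J_1}$ based at $z_0$, such that
\[
\sup_{z+K}|P|\le(2rD)^{Cr^2}|P(z)| .
\]
\end{lemma}

\begin{proof}
For $k=1,\dots,r$, let $B_k$ index a maximum-volume basis among the vectors with indices outside $B_1\cup\dots\cup B_{k-1}$. Let $K_k$ be its box. By (F2), $K_k$ contains all these vectors. So $K_k\subseteq DK_{k-1}$, where we set $K_0=K_1$.

Put $\Gamma=5D(8rD)^r$. We prove the following by induction on $k=0,\dots,r$. For every vector-valued polynomial $Q$ of degree at most $k$, there is a subset sum $z$ over $B_1\cup\dots\cup B_k$, based at $z_0$, with
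\[
\sup_{z+K_k}\|Q\|_\infty\le\Gamma^k\|Q(z)\|_\infty .
\]
The case $k=r$ is the lemma. The claim is trivial if $k=0$ or if $B_k$ is empty.

For the inductive step, write $\nabla_jQ(y)=Q(y+v_j)-Q(y)$. The vector-valued polynomial $\tilde Q=(\nabla_jQ)_{j\in B_k}$ has degree at most $k-1$. Let $z'$ be the point that the induction hypothesis gives for $\tilde Q$. Let $z$ maximize $\|Q\|_\infty$ over $z'$ and the points $z'+v_j$, $j\in B_k$, and call the maximum $\mu$. Then $\|\tilde Q(z')\|_\infty\le2\mu$. By (F1) on lines through $z'$,
\[
\|\tilde Q\|_\infty\le2(4rD)^r\Gamma^{k-1}\mu\qquad\text{on }z'+(r+1)K_k .
\]
On polynomials of degree at most $k$, we have $\partial_{v_j}=\log(1+\nabla_j)=\sum_{l=1}^k(-1)^{l-1}\nabla_j^l/l$. Also, $\nabla_j^lQ(y)$ is a combination of the values of $\nabla_jQ$ at $y,\dots,y+(l-1)v_j$, with coefficients of total modulus $2^{l-1}$. Hence, for $j\in B_k$,
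\[
\|\partial_{v_j}Q\|_\infty\le2(8rD)^r\Gamma^{k-1}\mu\qquad\text{on }z'+2K_k .
\]
Integrating along segments from $z'$ gives $\|Q\|_\infty\le\mu+4D(8rD)^r\Gamma^{k-1}\mu\le\Gamma^k\mu$ on $z'+2K_k$. This set contains $z+K_k$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $r\ge1$. Every polynomial on $\R^D$ of degree at most $r$ is $(rD+1,\delta)$-maskable with $\delta=(2rD)^{-Cr^2}$. The subset sum can be chosen to use at most $rD$ vectors.
\end{lemma}

\begin{proof}
Take $J_1$, $K$ and $z$ from Lemma~\ref{lem:tame}, and let $\Gamma_0$ be the factor in its conclusion. Choose $C$ so that $\delta\le1/(r^2\Gamma_0)$. By \eqref{eq:mask}, $|\ip{\lambda}{u}|\le\delta\max_{v\in K}|\ip{\lambda}{v}|$ for all $\lambda$. So $u\in\delta K$ by convex separation. Applying (F1) to $y\mapsto P(z+yu/\delta)$ gives
\[
|P(z+u)-P(z)|\le\delta r^2\Gamma_0|P(z)|\le|P(z)| .
\]
Thus $P(z)P(z+u)\ge0$.
\end{proof}

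\subsection{One Hidden ReLU Layer Is Maskable}

\begin{lemma}\label{lem:relu}
Let $G=P_0+\sum_{\nu=1}^Wc_\nu\ReLU(P_\nu)$, where the $P_\nu$ are polynomials on $\R^D$ of degree at most $r$. Suppose that $r,W\ge1$ and $D,rW\le N$. Then $G$ is $(R_0,\delta)$-maskable with $R_0=\lceil CD^2r^5W^4\log N\rceil$ and with $\delta$ as in Lemma~\ref{lem:poly}.
\end{lemma}

\begin{proof}
Assume \eqref{eq:mask}, and suppose that $G(z)G(z+u)<0$ for every subset sum $z$. These are finitely many strict inequalities. After adding small constants to the $P_\nu$, we may therefore assume that $\Pi=\prod_{\nu=1}^WP_\nu$ vanishes at no subset sum. We will find a large region without zeros of $\Pi$, on which $G$ is a polynomial. Put
\[
\rho=rW,\qquad m=(r+1)D+1,\qquad\eta=\frac1{40\rho^2m},\qquad\varepsilon=N^{-C_2\rho^2},
\]
with $C_2$ a large constant.

Apply Lemma~\ref{lem:tame} to $\Pi$. We obtain a set $J_1$ of size at most $\rho D$, a box $K$, and a subset sum $z_1$ over $J_1$, with $\sup_{z_1+K}|\Pi|\le N^{O(\rho^2)}|\Pi(z_1)|$. Use coordinates on the span of $K$ in which $K=[-1,1]^{D'}$.

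Start with $J_2=J\setminus J_1$, and let $M=\varepsilon^2I+\sum_{j\in J_2}v_jv_j^\top$. As long as some $j\in J_2$ has $v_j^\top M^{-1}v_j>\eta$, delete it from $J_2$ and update $M$. Each deletion multiplies $\det M$ by less than $1-\eta$. Moreover, $\det M$ always lies between $\varepsilon^{2D'}$ and $(N+1)^{D'}$. So there are $O(D\rho^2\eta^{-1}\log N)=O(D^2r^5W^4\log N)$ deletions. For large $C$, we thus have
\begin{equation}\label{eq:left}
R_0\ge|J\setminus J_2|+rD+1 .
\end{equation}

Let $\mathcal Z=z_1+\sum_{j\in J_2}[0,1]v_j$, and let $\mathcal C$ be the convex hull of $0$ and the vectors $\pm v_j$, $j\in J_2$. For $j\in J_2$,
\[
v_j=\sum_{k\in J_2}(v_k^\top M^{-1}v_j)\,v_k+\varepsilon^2M^{-1}v_j .
\]
The coefficients have modulus at most $\eta$ by Cauchy--Schwarz. The last term has Euclidean norm at most $\varepsilon$, because $M\succeq\varepsilon^2I$. Hence $\mathcal C\subseteq\eta(\mathcal Z-\mathcal Z)+\varepsilon K$.

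Let $z_*$ maximize $|\Pi|$ on $\mathcal Z$, and put $\mu=|\Pi(z_*)|\ge|\Pi(z_1)|>0$. By (F1) on segments of $\mathcal Z$, every polynomial $Q$ of degree at most $\rho$ satisfies $|\partial_{y'-y}Q(y)|\le2\rho^2\sup_{\mathcal Z}|Q|$ for $y,y'\in\mathcal Z$. So $\sup_{\mathcal Z}|\partial_vQ|\le4\rho^2\sup_{\mathcal Z}|Q|$ for $v\in\mathcal Z-\mathcal Z$. Iterating this and using Taylor's formula, we get
\[
|\Pi(z_*+m\eta v)-\Pi(z_*)|\le(e^{4\rho^2m\eta}-1)\mu\le\mu/4 .
\]
The point $z_*+m\eta v$ lies in $z_1+2NK$. By (F1), a further displacement in $m\varepsilon K$ changes $\Pi$ by at most $m\varepsilon\rho^2(6N)^\rho N^{O(\rho^2)}|\Pi(z_1)|$. This is at most $\mu/4$ for large $C_2$. So $\Pi$ has no zero in the convex set $z_*+m\mathcal C$. On this set $P_1,\dots,P_W$ have constant signs, and $G$ agrees with a polynomial $P$ of degree at most $r$.

A vertex of the polytope $\{y\in[0,1]^{J_2}:z_1+\sum_jy_jv_j=z_*\}$ has at most $D$ fractional coordinates. Rounding them gives a subset sum $z_2\in z_*+D\mathcal C$. Negate the vectors $v_j$, $j\in J_2$, that $z_2$ uses. Every subset sum of the resulting family on $J_2$, based at $z_2$, is a subset sum of the original family based at $z_0$.

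By \eqref{eq:left}, Lemma~\ref{lem:poly} applies to $P$ and this family. It gives a subset sum $z\in z_2+rD\,\mathcal C$ with $P(z)P(z+u)\ge0$. By \eqref{eq:mask} and \eqref{eq:left}, we also have $u\in\delta\mathcal C\subseteq\mathcal C$. So both $z$ and $z+u$ lie in $z_*+m\mathcal C$, where $P=G$. This contradicts $G(z)G(z+u)<0$.
\end{proof}

\end{document}
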